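# Secure Distributed Storage With Differential Privacy: When Is the Mutual Information Trade-Off Attainable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long binary file is spread over $T$ servers so that any $\tau$ of them recover it exactly. Chou and Kliewer found the least storage and encoder randomness when any $z$ servers may learn a fraction $\alpha$ of the file, measured by mutual information. That guarantee allows individual bits to be fully exposed. We ask whether it can be strengthened at no cost to $(\epsilon,\delta)$-differential privacy for every bit, with $\delta\to0$ as the file grows. For a uniform file, this implies their condition asymptotically with $\alpha=1-h(1/(1+e^\epsilon))$, where $h$ is the binary entropy.

We show that (i) for all thresholds, nonlinear codes attain their optimum for this $\alpha$ when $\epsilon$ is below an explicit bound; (ii) for $z=1$, this is possible exactly up to a critical $\epsilon$, which we determine, provided that $\tau=T$, $\tau=2$, or $\tau\le T/\log_2(4T+4)$; (iii) for fixed $z$, it requires $\epsilon=O(\tau^{-(\lfloor z/2\rfloor+1)/2})$ as $\tau$ grows, which is the right order when $\tau=T$ and $z\le2$; and (iv) no finite $\epsilon$ permits the storage rate of plain erasure coding. For two servers, the critical value is $\ln 3$.

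## I. Introduction

Hiding a $k$-bit file perfectly from $z$ servers, while letting $\tau$ servers recover it, takes $k/(\tau-z)$ bits per server. Chou and Kliewer [1] showed that tolerating $\alpha k$ bits of mutual information reduces this by the factor $1-\alpha$, until the erasure coding limit $k/\tau$ is reached. Their condition limits how much a coalition learns, but not what it learns. If each bit belongs to a different person, some people may have no privacy at all.

Differential privacy [2], [3] protects every bit, for every file, even against a coalition that knows all the other bits. It also bounds mutual information, so the converse of [1] still applies. In this paper, we study how far the achievability result of [1] can be upgraded to this stronger guarantee.

The answer has a phase transition. With two servers and $\epsilon=\ln3$, shares of about $0.811k$ bits suffice, which is exactly the bound of [1]. The bound is also met for every smaller $\epsilon$, and for no larger one.

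### A. Previous work

Threshold secret sharing is due to Shamir and Blakley [4], and ramp schemes to Blakley and Meadows and to Yamamoto [5]. The trade-off of [1] was extended in [6] to public channels with secret keys and to several collusion levels, again under mutual information. Protection of individual symbols with short keys is studied in [7], with a measure that depends on the source distribution. Differential privacy is used in [8] to reduce the number of servers for approximate multiplication of real numbers. That it bounds mutual information is well known, e.g., [9]. We know of no earlier determination of optimal share sizes under differential privacy with exact recovery.

### B. Comparison to previous work

The schemes of [1] are built from linear ramp schemes. Under differential privacy, binary linear schemes save nothing (Section II-C). We instead attach a random codeword to every possible view of every coalition, and store a file as shares whose codewords jointly "vote" for it. Each coalition then sees the file as its own codeword plus independent noise. The analysis uses soft covering and likelihood encoding [10].

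The closest converses are those for multiple descriptions without excess rate [11], [12]. There, each description must approximate the source well. Here, each view must leave every bit uncertain, and we show that optimality forces it to be a good approximation too. We then use Ahlswede's wringing technique [12]. For larger coalitions, we combine it with the copy construction of Zhang and Yeung [13] and a theorem of Filmus [14]. Our lower bound for arbitrary $\epsilon$ borrows Ozarow's idea of conditioning on a noisy copy of the source [15].

### C. Paper organization

Section II defines the model and Section III states the results. Sections IV and V contain the achievability and converse proofs, and Section VI concludes. The bounds for arbitrary $\epsilon$ are proved in the Appendix.

## II. Problem statement and review of known results

*Notation:* Entropies and $\log$ are in base two, and $[a]^+\triangleq\max(0,a)$. Bits are written as signs, and products of sign vectors are coordinatewise. For $x\in\mathcal X\triangleq\{\pm1\}^k$, $x^i$ is $x$ with coordinate $i$ flipped, and $x_{-i}$ is $x$ with it removed. The random file $F$ is uniform on $\mathcal X$.

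### A. Problem statement

Fix $1\le z<\tau\le T$ and $0<\epsilon<\infty$. Let $\mathcal T\triangleq\{1,\dots,T\}$, and let $\mathcal W$ be the family of its $z$-subsets.

**Definition 1.** A $(k,\lambda,\rho)$ coding scheme maps a file $x\in\mathcal X$ and $\rho$ uniform random bits to shares $M_1,\dots,M_T\in\{0,1\}^\lambda$. The law of $M_W\triangleq(M_t)_{t\in W}$ given $x$ is denoted by $K_W(\cdot|x)$.

**Definition 2.** The scheme is $(\epsilon,\delta)$-private if any $\tau$ shares always determine $x$ and, for all $W\in\mathcal W$, $x$, and $i$,
$$\sum_m\big[K_W(m|x)-e^\epsilon K_W(m|x^i)\big]^+\le\delta. \tag{1}$$

Condition (1) is the usual $(\epsilon,\delta)$-differential privacy of $M_W$.

**Definition 3.** A pair $(a,b)\in[0,\infty]^2$ is achievable if there is a sequence of $(\epsilon,\delta)$-private schemes with $k\to\infty$, $\delta\to0$, $\limsup\lambda/k\le a$, and $\limsup\rho/k\le b$. The least $a$ and the least $b$ that occur in achievable pairs are denoted by $\lambda^\star$ and $\rho^\star$.

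The achievable set is closed, by a diagonal argument. Throughout,
$$p\triangleq\frac1{1+e^\epsilon},\qquad \theta\triangleq1-2p=\tanh\frac\epsilon2,\qquad\alpha\triangleq1-h(p).$$

### B. Previous results

For a uniform file under the constraint $I(F;M_W)\le\alpha k$, the optimal rates are the right-hand sides of (2) below [1, Th. 2]. Condition (1) implies $I(F;M_W)\le(\alpha+\delta)k$, as recalled in Section V-A. Hence,
$$\lambda^\star\ge\max\Big(\frac{1-\alpha}{\tau-z},\frac1\tau\Big),\qquad \rho^\star\ge\frac{[z-\tau\alpha]^+}{\tau-z}. \tag{2}$$

We call $\epsilon$ **cost-free** if $\lambda^\star=(1-\alpha)/(\tau-z)$. By Theorem 4, this is equivalent to equality in either bound of (2).

### C. Discussion of the privacy condition

Any saving requires both $\delta>0$ and nonlinear encoding. If $\delta=0$, all files give $M_W$ the same support. Then $\tau-z$ further shares must distinguish $2^k$ files, so $\lambda\ge k/(\tau-z)$.

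If the encoder is linear over $\mathrm{GF}(2)$, each $K_W(\cdot|x)$ is uniform on a coset of a fixed subspace. For $\delta<1$, neighboring files cannot have disjoint cosets. All supports therefore coincide, and the same bound follows.

## III. Main results

Define
$$\Theta(n,r)\triangleq\max\frac1n\,\mathbb E|V_1+\dots+V_n|,$$
where the maximum is over $r$-wise independent uniform signs. This is a finite linear program. The second and fourth moments of the sum give, for $2\le r\le n$,
$$(3n)^{-1/2}\le\Theta(n,n)\le\Theta(n,r)\le n^{-1/2}. \tag{3}$$

Our first result strengthens the achievability result of [1] for all thresholds.

**Theorem 1.** *Let $n=\binom Tz$. Suppose that $\theta\le\Theta(n,n)$, or that $z=T-1$ and $\epsilon\le\ln3$. Then $\epsilon$ is cost-free, and*
$$\lambda^\star=\frac{1-\alpha}{\tau-z},\qquad\rho^\star=\frac{z-\tau\alpha}{\tau-z}.$$
*For every $\gamma>0$, one sequence of schemes comes within $\gamma$ of both rates with $\delta=2^{-\Omega(k)}$.*

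*Proof.* See Section IV. ∎

For non-colluding servers, we locate the end of the cost-free range.

**Theorem 2.** *Let $z=1$. If $\epsilon$ is cost-free, then $\theta\le\Theta(T,\tau)$. This condition is also sufficient if $\tau=T$, $\tau=2$, or $\tau\le T/\log(4T+4)$.*

*Proof.* Sufficiency is proved in Section IV-C and necessity in Section V-C. ∎

For fixed $z$, the range in Theorem 1 has order $T^{-z/2}$. The next result shows that an exponent linear in $z$ is unavoidable when $\tau=T$.

**Theorem 3.** *For each $z$, there is a constant $C_z$ such that every cost-free $\epsilon$ satisfies*
$$\theta\le C_z\,\tau^{-(\lfloor z/2\rfloor+1)/2}.$$
*If $\tau\ge2z$, it also satisfies $\theta\le\lfloor T/z\rfloor^{-1/2}$.*

*Proof.* See Sections V-C and V-D. ∎

Thus the optimal rates depend on $T$, whereas the rates in (2) do not. Our last theorem holds for every $\epsilon$. Write $s*p\triangleq s(1-p)+p(1-s)$.

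**Theorem 4.** *The pair $(\lambda^\star,\rho^\star)$ is achievable, $\tau\lambda^\star=1+\rho^\star$, and*
$$\max_{0\le s\le1/2}\frac{z\,h(s)-\tau\,[h(s*p)-h(p)]}{\tau-z}\le\rho^\star\le\frac{z\,h(p)}{\tau-z}. \tag{4}$$
*In particular, $\frac1\tau<\lambda^\star\le\frac{1-\alpha}{\tau-z}+\frac\alpha\tau$.*

*Proof.* See the Appendix. ∎

In [1], privacy needs neither randomness nor extra storage once $\alpha\ge z/\tau$. By Theorem 4, that regime has no counterpart here.

**Corollary 1.** *Let $T=\tau=2$ and $z=1$. If $\epsilon\le\ln3$, then $\lambda^\star=h(p)$. If $\epsilon>\ln3$, then*
$$\max\big(h(p),\tfrac12\big)<\lambda^\star\le h(p)+\tfrac12\big(1-h(2p)\big).$$

The last inequality is proved in Section IV-C. The rest follows from Theorems 2 and 4, since $\Theta(2,2)=1/2$. Theorems 1 and 3 also give the following.

**Corollary 2.** *Let $\tau=T\to\infty$. The supremum of the cost-free values of $\epsilon$ has order $T^{-1/2}$ for $z=1$, and order $T^{-1}$ for $z=2$.*

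**Example.** Let $z=1$. For $\tau=T$, the critical $\epsilon$ is $\ln3$ when $T\in\{2,3\}$ and $\ln(11/5)$ when $T\in\{4,5\}$. For $(T,\tau)=(4,2)$, it is again $\ln3$, because four uniform signs conditioned on having product $-1$ attain the upper bound in (3).

## IV. Achievability proofs

### A. Preliminary lemmas

For a nonnegative function $\nu$ on a finite set $\mathcal X\times\mathcal Y$, define its *defect*
$$\Delta(\nu)\triangleq\max_i\sum_{x,y}\big[\nu(x,y)-e^\epsilon\nu(x^i,y)\big]^+.$$
Processing $y$ does not increase the defect, and
$$|\Delta(\nu)-\Delta(\nu')|\le(1+e^\epsilon)\|\nu-\nu'\|_1. \tag{5}$$
The first lemma reduces the problem to uniform files and small error probability.

**Lemma 1.** *Consider schemes with $k\to\infty$ and asymptotic rates at most $(a,b)$, where $a\ge1/\tau$. Suppose that any $\tau$ servers decode $F$ with error probability at most $\eta$, and that $\Delta(P_{FM_W})\le\eta$ for all $W\in\mathcal W$. Then, for every $\gamma>0$, there are $(\epsilon,\delta)$-private schemes with asymptotic rates at most $(a+\gamma,b+\gamma)$ and $\delta=O(\eta)+2^{-\Omega(k)}$. If $\eta\to0$, then $(a,b)$ is achievable.*

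*Proof.* Add a flag bit to every share. Whenever some decoder would err, the encoder sets the flags and instead stores $x$ with a Reed–Solomon code, using $\lceil k/\tau\rceil$ bits per server. Recovery is now exact. By (5), the defects are at most $\eta'=O(\eta)$.

Next, draw $J=2^{\lceil\gamma k\rceil}$ independent uniform vectors $u_j\in\mathcal X$. The new encoder picks $j$ uniformly, encodes $xu_j$, and appends $j$ to each share. For fixed $(W,x,i)$, the left-hand side of (1) is an average of $J$ independent $[0,1]$-valued variables with mean at most $\eta'$. By Hoeffding's inequality, it exceeds $\eta'+\sqrt{k/J}$ with probability at most $e^{-2k}$. A union bound gives one choice of the $u_j$ that works for all $(W,x,i)$. ∎

The second lemma reduces the randomness of an encoder.

**Lemma 2.** *Let $\pi(x,y)=2^{-k}K(y|x)$ for a channel $K$. For each $x$, draw $L$ independent samples from $K(\cdot|x)$. Let $\hat\pi$ be the joint law of $F$ and a uniformly chosen one of its samples. Then, for every $G\subseteq\mathcal X\times\mathcal Y$,*
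$$\mathbb E\|\hat\pi-\pi\|_1\le2\pi(G^c)+\sqrt{|G|/(2^kL)}.$$

*Proof.* The entry $\hat\pi(x,y)$ has mean $\pi(x,y)$ and variance at most $\pi(x,y)/(2^kL)$. Use the triangle inequality on $G^c$ and the Cauchy–Schwarz inequality on $G$. ∎

### B. A general coding scheme

Let $P$ be a joint law of uniform signs $X$ and $(V_W)_{W\in\mathcal W}$. Assume that $P$ is invariant under permutations of the servers and that $\mathbb E[XV_W]=\theta$. For $B\subseteq\mathcal T$ with $|B|=b$, let $V_{[B]}\triangleq(V_W)_{W\subseteq B}$ and
$$c_b\triangleq\tbinom bz-H(V_{[B]}),\qquad c'_b\triangleq\tbinom bz-H(V_{[B]}|X).$$

**Proposition 1.** *The pair $(R,zR-\alpha)$ is achievable, where*
$$R\triangleq\max\Big(\frac{h(p)+c_\tau}{\tau-z},\ \frac{h(p)+c_T}{T-z}\Big).$$
*With any fixed positive slack in both rates, one can take $\delta=2^{-\Omega(k)}$.*

*Proof.*

*1) Rate inequalities.* As functions of a family $\mathcal A\subseteq\mathcal W$, both $|\mathcal A|-H(V_{\mathcal A})$ and $|\mathcal A|-H(V_{\mathcal A}|X)$ are nondecreasing and supermodular. Apply this to the families contained in two $b$-sets that share $b-1$ servers. It follows that $c_b$ and $c'_b$ are convex in $b$.

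Moreover, $c'_b=0$ for $b<z$, $c'_z=\alpha$, and $c'_T\le c_T+1$. Checking the endpoints and using convexity gives
$$c_b+h(p)\le(b-z)R\qquad(\tau\le b\le T), \tag{6}$$
$$c'_b-\alpha\le(b-z)R\qquad(z\le b\le T). \tag{7}$$
Convexity also gives $\alpha/z\le(c'_T-\alpha)/(T-z)\le R$. Hence $\tau R\ge h(p)+\alpha=1$, and
$$c'_b\le bR\qquad(0\le b\le T). \tag{8}$$

*2) Codebook.* Fix a small $\gamma>0$ and let $q=2^{\lceil(R+4\gamma)k\rceil}$. Shares take values in $[q]\triangleq\{1,\dots,q\}$. For each $W\in\mathcal W$ and $m_W\in[q]^W$, draw an independent uniform codeword $v_W(m_W)\in\mathcal X$.

For $m\in[q]^T$, let $w_B(x,m)$ be the likelihood ratio of $(x,(v_W(m_W))_{W\subseteq B})$ under $P_{XV_{[B]}}^{\otimes k}$ relative to the uniform law. Let $\bar w_B(m)$ be its average over $x$. In particular,
$$w_\emptyset=1,\qquad w_W(x,m)=\prod_i\big(1+\theta x_iv_{W,i}(m_W)\big).$$
Averaging $w_B$ over the codewords not involved in $w_A$ gives $w_A$, for $A\subseteq B$. Define
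$$\mu(x,m)\triangleq2^{-k}q^{-T}w_{\mathcal T}(x,m).$$
Weighting the random codebook by $\mu$ gives the following *planted law*: $m$ is uniform, $x$ and the codewords selected by $m$ have law $P^{\otimes k}$, and all other codewords are independent and uniform.

*3) Marginals.* Let $A=\emptyset$ or $A\in\mathcal W$, and let $a=|A|$. Let $\mu_A$ be the marginal of $\mu$ on $(x,m_A)$, and let $\nu_A\triangleq2^{-k}q^{-a}w_A$, which is a probability law. We claim that
$$\mathbb E\|\mu_A-\nu_A\|_1=2^{-\Omega(k)}. \tag{9}$$

Let $w'=w_{\mathcal T}$ if $w_B/w_A\le2^{k(c'_b-c'_a+\gamma)}$ for every $B\supsetneq A$, and let $w'=0$ otherwise. Under the planted law, $\log(w_B/w_A)$ is a sum of $k$ independent bounded terms with mean $c'_b-c'_a$. The truncation therefore removes expected mass $\zeta=2^{-\Omega(k)}$ from $\mu$.

Fix $(x,m_A)$, and condition on $v_A(m_A)$ if $A\neq\emptyset$. Let $Z$ be the average of $w'(x,m)/w_A$ over all extensions $m$ of $m_A$. Two extensions that agree exactly on $B$ share exactly the codewords indexed by $W\subseteq B$. Their terms are independent if $B=A$. Otherwise, conditioning on the shared codewords bounds the expected product of their terms by
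$$\mathbb E\Big[(w_B/w_A)^2\,\mathbf 1\{w_B/w_A\le2^{k(c'_b-c'_a+\gamma)}\}\Big]\le2^{k(c'_b-c'_a+\gamma)}.$$
Such pairs form a fraction at most $q^{-(b-a)}$ of all pairs. By (7) and (8),
$$\operatorname{Var}Z\le\sum_{B\supsetneq A}q^{-(b-a)}2^{k(c'_b-c'_a+\gamma)}\le2^{T-3\gamma k}.$$
Now write
$$\mu_A-\nu_A=(\mu_A-\nu_AZ)+\nu_A(Z-\mathbb EZ)+\nu_A(\mathbb EZ-1).$$
The first and last terms each have expected $\ell_1$ norm $\zeta$. The variance bound controls the middle term, which proves (9).

*4) Encoder and privacy.* Let $K(m|x)$ be proportional to $\mu(x,m)$, and arbitrary if $\mu(x,\cdot)=0$. Put $\pi=2^{-k}K$, so that $\|\pi-\mu\|_1=\|\mu_\emptyset-\nu_\emptyset\|_1$. For each file, independently draw
$$L\triangleq q^z\,2^{-\lfloor(\alpha-2\gamma)k\rfloor}$$
samples from $K(\cdot|x)$. The encoder uses $\log L$ random bits to select one, and gives $m_t$ to Server $t$.

Let $G=\{(x,m_W):w_W\ge2^{(\alpha-\gamma)k}\}$. Then $|G|\le2^kq^z2^{-(\alpha-\gamma)k}$, and $\nu_W(G^c)=2^{-\Omega(k)}$ by Hoeffding's inequality. By (9) and Lemma 2, the expected distance between $P_{FM_W}$ and $\nu_W$ is $2^{-\Omega(k)}$.

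Since $(1+\theta)/(1-\theta)=e^\epsilon$, we have $\Delta(\nu_W)=0$. Thus $\mathbb E\,\Delta(P_{FM_W})=2^{-\Omega(k)}$ by (5).

*5) Recoverability.* Let $|S|=\tau$, and let $\bar\pi$ and $\bar\mu$ be the marginals of $\pi$ and $\mu$ on $m_S$. Decoding can fail only if a sample of another file has the same $m_S$. Given the codebook, this has probability at most
$$\sum_{m_S}\bar\pi(m_S)\min\big(1,2^kL\,\bar\pi(m_S)\big).$$
The map $u\mapsto u\min(1,2^kLu)$ is $2$-Lipschitz. We may therefore replace $\bar\pi$ by $\bar\mu$ at expected cost $2^{-\Omega(k)}$. The expectation of the resulting sum is the planted expectation of $\min(1,2^kL\bar\mu(m_S))$.

Under the planted law, $\bar w_B(m)\le2^{k(c_b+\gamma)}$ for all $B$, except with probability $2^{-\Omega(k)}$. Given $m$ and codewords of $m$ that satisfy these bounds,
$$\begin{aligned}
\mathbb E\big[2^kL\bar\mu(m_S)\big]
&\overset{(a)}\le2^kL\sum_{B\supseteq S}q^{-b}\,\bar w_B(m)\\
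&\overset{(b)}\le2\sum_{B\supseteq S}q^{-(b-z)}2^{k(h(p)+c_b+3\gamma)}
\overset{(c)}\le2^{T+1-\gamma k},
\end{aligned}$$
where

- (a) holds because at most $q^{T-b}$ tuples $m'$ agree with $m$ exactly on $B$, and for each of them $\bar w_{\mathcal T}(m')$ has conditional mean $\bar w_B(m)$;
- (b) holds by the definition of $L$;
- (c) holds by (6).

Some choice of codebook and samples therefore makes all defects and error probabilities $2^{-\Omega(k)}$. The rates are $R+O(\gamma)$ and $zR-\alpha+O(\gamma)$, so Lemma 1 completes the proof. ∎

### C. Choice of the law $P$

Proposition 1 meets (2) whenever
$$c_\tau=0\qquad\text{and}\qquad c_T\le\frac{T-\tau}{\tau-z}\,h(p). \tag{10}$$
Take $n=\binom Tz$ signs $V_W$ whose law is exchangeable and invariant under global negation. Their majority, with ties broken by a fair coin, is uniform and has correlation $\mathbb E|\sum_WV_W|/n$ with each $V_W$. Multiplying it by an independent biased sign gives a uniform $X$ with any smaller positive correlation.

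*1) Theorem 1.* Independent signs give $c_b=0$ for all $b$, which proves the first case.

Now let $z=T-1$ and $\epsilon\le\ln3$. The first case provides a two-server scheme $(M_1,M_2)$. Give $M_1$ to Server 1, and split $M_2$ into $T-1$ uniform additive shares for the other servers. The view of every coalition is a randomized function of $M_1$ alone or of $M_2$ alone. The share rate is $1-\alpha$, and the randomness rate is $(1-2\alpha)+(T-2)(1-\alpha)=z-\tau\alpha$.

*2) Sufficiency in Theorem 2.* Take a law attaining $\Theta(T,\tau)$, and symmetrize it by a random permutation and a random global sign. Then $c_\tau=0$. By (3) and the inequality $h(u)\ge4u(1-u)$, we have $h(p)\ge1-\theta^2\ge1-1/T$. We check the second condition in (10).

If $\tau=T$, it is immediate.

If $\tau=2<T$, sign symmetry makes any three of the signs independent. Hence $c_T\le T-3\le(T-2)(1-1/T)$.

For the last case, let $D$ be the number of positive signs. Exchangeability and $\binom TD\ge2^{Th(D/T)}/(T+1)$ give
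$$c_T\le\log(T+1)+T\,\mathbb E[1-h(D/T)]\le\log(T+1)+\frac{\mathbb E(2D-T)^2}{T}=\log(2T+2).$$
The assumption says that $T-\tau\ge\tau\log(2T+2)$. Also $\tau h(p)\ge\tau-1$, so (10) holds.

*3) Upper bound in Corollary 1.* Let $V_1$ and $V_2$ be uniform signs that differ with probability $2p$, and let $X$ be their majority. Then $\mathbb E[XV_t]=\theta$ and $c_2=1-h(2p)$. Proposition 1 gives $\rho^\star\le2h(p)-h(2p)$, and Theorem 4 gives $\lambda^\star=(1+\rho^\star)/2$.

## V. Converse proofs

### A. Privacy of a single bit

**Lemma 3.** *Consider an $(\epsilon,\delta)$-private scheme and a function $O$ of $(M_W,F_{-i})$. Let $\beta$ be the smaller of the two posterior probabilities of $F_i$ given $O$. Then*
$$\mathbb E[p-\beta]^+\le p\delta,\qquad H(F_i|O)\ge(1-\delta)h(p)+\frac{2\alpha}{\theta}\,\mathbb E[\beta-p]^+.$$

*Proof.* For a value $o$, let $u\ge u'$ be the two probabilities $\Pr[F_i=\pm1,O=o]$. Then
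$$\Pr[O=o]\,[p-\beta]^+=p\,[u-e^\epsilon u']^+.$$
Summing over $o$ and using (1) gives the first bound. By concavity on $[0,p]$ and on $[p,1/2]$,
$$h(\beta)\ge h(p)-\frac{h(p)}p[p-\beta]^++\frac{2\alpha}\theta[\beta-p]^+.$$
Taking expectations gives the second. ∎

In particular, $H(F|M_W)\ge\sum_iH(F_i|M_W,F_{-i})\ge(1-\delta)kh(p)$.

### B. Structure of cost-free schemes

For the rest of this section, assume that $\epsilon$ is cost-free. Fix a sequence of schemes with $\delta\to0$ and $(\tau-z)\lambda\le kh(p)+o(k)$. Let $Q$ be uniform on $\{1,\dots,k\}$ and independent of everything else.

*1) Shares are nearly independent.* For $W\subset S$ with $|S|=\tau$, recoverability gives
$$(1-\delta)kh(p)\le H(F|M_W)\le H(M_{S\setminus W}|M_W)\le(\tau-z)\lambda.$$
All four terms are therefore within $o(k)$ of each other. For $t\in S$, choose $W\not\ni t$ and apply the chain rule with $t$ last. This gives $H(M_t|M_{S\setminus\{t\}})\ge\lambda-o(k)$. Hence,
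$$H(F|M_W)=kh(p)+o(k),\qquad H(M_B)=|B|\lambda-o(k)\quad(|B|\le\tau). \tag{11}$$

*2) Every coalition can estimate the file.* Let $a_j$ be the average of $H(F_i|M_W,F_J)$ over $j$-subsets $J$ of coordinates and $i\notin J$. The sequence $a_0,\dots,a_{k-1}$ is nonincreasing, is bounded below by $(1-\delta)h(p)$, and sums to $H(F|M_W)$. Thus
$$(j+1)\big(a_j-(1-\delta)h(p)\big)\le o(k)$$
uniformly in $j$. Choose $j=o(k)$ such that $a_j\le h(p)+o(1)$ for all $W$.

Each term $H(F_i|M_W,F_J)-(1-\delta)h(p)$ is nonnegative. By averaging, one fixed $J$ of size $j$ makes its mean over $i\notin J$ equal to $o(1)$ for all $W$.

Let $U\triangleq F_J$, and let $V_W\in\mathcal X$ be the bitwise maximum a posteriori estimate of $F$ from $(M_W,U)$. By Lemma 3,
$$H(U)=o(k),\qquad\Pr[V_{W,Q}\ne F_Q]\le p+o(1). \tag{12}$$

*3) The estimation error behaves as independent noise.*

**Lemma 4.** *Suppose that $O$ determines $V_W$ and that $H(F|O)\ge kh(p)-o(k)$. Then every function $G\in[-1,1]^k$ of $O$ satisfies*
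$$\mathbb E[F_QG_Q]=\theta\,\mathbb E[V_{W,Q}G_Q]+o(1).$$

*Proof.* Let $N=FV_W$. We have
$$h(p)+o(1)\overset{(a)}\ge H(N_Q)\ge H(N_Q|O,Q)\overset{(b)}\ge\tfrac1kH(F|O)\ge h(p)-o(1),$$
where (a) holds by (12) and $p<1/2$, and (b) holds by subadditivity and $H(N|O)=H(F|O)$.

Hence $\mathbb EN_Q\to\theta$ and $I(N_Q;O,Q)\to0$. Since $F_QG_Q=N_QV_{W,Q}G_Q$, Pinsker's inequality gives the claim. ∎

*4) Disjoint coalitions have independent estimates.*

**Lemma 5.** *If $W_1,\dots,W_r\in\mathcal W$ are disjoint and $rz\le\tau$, then the law of $(V_{W_l,Q})_{l\le r}$ tends to the uniform law on $\{\pm1\}^r$.*

*Proof.* For a tuple $A=(A_l)_{l\le r}$, write $C(A|Z)\triangleq\sum_lH(A_l|Z)-H(A|Z)\ge0$. If each $B_l$ is a function of $(A_l,Z)$, the chain rule and the fact that conditioning reduces entropy give
$$C(A|Z)\ge C(B|Z)+C(A|Z,B). \tag{13}$$
Take $A_l=M_{W_l}$. By (11) and (12), $C(A|U)\le\xi^2k$ for some positive $\xi=o(1)$.

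Start with $Z=U$. While some coordinate $i$ has $C((V_{W_l,i})_l|Z)>\xi$, append these $r$ signs to $Z$. By (13), the process stops after at most $\xi k$ steps. Then $H(Z)=o(k)$. By Pinsker's inequality, the conditional law of $(V_{W_l,Q})_l$ given $(Z,Q)$ is, on average, within $o(1)$ of the product of its marginals.

It remains to show that these marginals are nearly unbiased. Apply Lemma 4 with $O=(M_{W_l},Z)$ and $G_i=\operatorname{sign}\mathbb E[V_{W_l,i}|Z]$. This gives
$$\theta\,\mathbb E\big|\mathbb E[V_{W_l,Q}|Z,Q]\big|=\mathbb E[F_QG_Q]+o(1)=o(1),$$
where the last step holds because $I(F_Q;Z,Q)\le H(Z)/k\to0$. ∎

### C. Necessity in Theorem 2

Suppose that $\tau\ge2z$, and choose $n=\lfloor T/z\rfloor$ disjoint coalitions. By (12),
$$n\theta-o(1)\le\mathbb E\Big[F_Q\sum_lV_{W_l,Q}\Big]\le\mathbb E\Big|\sum_lV_{W_l,Q}\Big|.$$
By Lemma 5, every subsequential limit of $(V_{W_l,Q})_{l\le n}$ consists of $\lfloor\tau/z\rfloor$-wise independent uniform signs. Hence,
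$$\theta\le\Theta\big(\lfloor T/z\rfloor,\lfloor\tau/z\rfloor\big).$$
This proves necessity in Theorem 2. Together with (3), it proves the second claim of Theorem 3, and also the first claim when $z=1$.

### D. Proof of Theorem 3 for $z\ge2$

A function of a $z$-set $W$ has *degree at most $d$* if it is a polynomial of degree at most $d$ in the indicators $\mathbf 1\{t\in W\}$. We use the following result.

**Theorem (Filmus [14, Th. 1.1]).** *For every $d\ge1$, there is a positive integer $m(d)$ with the following property. If $z\ge2d$ and $n\ge2z$, then every Boolean function of degree at most $d$ on the $z$-subsets of an $n$-set depends only on the intersection of its argument with some set of at most $m(d)$ elements.*

Let $d=\lfloor z/2\rfloor$ and $n=8z\,m(d)$. By enlarging $C_z$, we may assume that $\tau\ge n$. Fix a set $S$ of $\tau$ servers, and consider only coalitions inside $S$. We show that a large $\theta$ forces the function $W\mapsto V_{W,Q}$ to have low degree with high probability, contrary to Lemma 5.

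*1) Doubling the shares.* Start from $(U,M_S)$. For each $t\in S$ in turn, replace $M_t$ by two copies $M_t^0,M_t^1$, drawn independently from the conditional law of $M_t$ given all the other current variables. For $\sigma\subseteq S$, let $M^\sigma$ use copy 1 on $\sigma$ and copy 0 elsewhere. By induction on the steps:

- each $(U,M^\sigma)$ has the law of $(U,M_S)$;
- the joint law is invariant under swapping the two copies of any share;
- the $2\tau$ shares have entropy $2\tau\lambda-o(k)$ given $U$.

The last property holds because the entropy deficiency starts at $o(k)$, by (11) and (12), and at most doubles at each step.

Let $F^\sigma$ be the file decoded from $M^\sigma$, and let $V_W^\sigma$ be the estimate computed from $(M_W^\sigma,U)$. Pass to a subsequence along which the joint law of all their $Q$-th coordinates converges. Denote the limiting signs by $f^\sigma$ and $v_W^\sigma$, and omit $\sigma$ when it is empty.

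Let $O=(U,M_W^0,M_S^1)$. The entropy property gives
$$I(F^\emptyset;M_S^1|M_W^0,U)\le I(M^0_{S\setminus W};M_S^1|M_W^0,U)=o(k).$$
Hence $H(F^\emptyset|O)\ge kh(p)-o(k)$. Moreover, $O$ determines $V_{W'}^\sigma$ whenever $W'\setminus\sigma\subseteq W$. By Lemma 4,
$$\mathbb E[fv_{W'}^\sigma]=\theta\,\mathbb E[v_Wv_{W'}^\sigma]\qquad\text{if }W'\setminus\sigma\subseteq W. \tag{14}$$

*2) Fourier expansion.* For $A\subseteq S$, define
$$\hat f(A)\triangleq2^{-\tau}\sum_\sigma(-1)^{|A\cap\sigma|}f^\sigma,$$
and define $\hat v_W(A)$ likewise. The latter vanishes unless $A\subseteq W$. By swap invariance, the product of two coefficients with different indices has mean zero.

Let $\phi(A)=\mathbb E[\hat f(A)^2]$ and $s_W(A)=\mathbb E[\hat v_W(A)^2]$. By Parseval's identity, $\sum_A\phi(A)=1$. Taking $W'=W$ in (14) gives $\mathbb E[\hat f(A)\hat v_W(A)]=\theta s_W(A)$. By the Cauchy–Schwarz inequality,
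$$s_W(A)\le\theta^{-2}\phi(A). \tag{15}$$
Next,
$$\begin{aligned}
\Gamma(W,W')\triangleq\mathbb E[v_Wv_{W'}]
&\overset{(a)}=\mathbb E\big[v_Wv_{W'}^{W'\setminus W}\big]
\overset{(b)}=\mathbb E\big[v_{W'}v_{W'}^{W'\setminus W}\big]\\
&\overset{(c)}=\sum_{A\subseteq W'}(-1)^{|A\setminus W|}s_{W'}(A),
\end{aligned} \tag{16}$$
where

- (a) holds by swapping the copies in $W'\setminus W$;
- (b) holds because, by (14), both sides equal $\theta^{-1}\mathbb E[fv_{W'}^{W'\setminus W}]$;
- (c) holds by Fourier inversion and orthogonality.

*3) Restriction to $n$ servers.* A random $n$-subset of $S$ contains $A$ with probability at most $(n/\tau)^{|A|}$. Hence some $n$-subset $S_0$ satisfies
$$\sum_{A\subseteq S_0,\ |A|>d}\phi(A)\le(n/\tau)^{d+1}.$$
View $v=(v_W)_{W\subseteq S_0}$ as a random vector, and restrict $\Gamma$ accordingly. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the functions of degree at most $d$.

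The function $W\mapsto(-1)^{|A\setminus W|}$ has degree at most $|A|$ and Euclidean norm $\binom nz^{1/2}$. By (15) and (16),
$$\mathbb E\|\Pi v\|_2^2=\operatorname{tr}(\Pi\Gamma)\le\sum_{W'\subseteq S_0}\|\Pi\,\Gamma(\cdot,W')\|_2\le\binom nz^{3/2}\theta^{-2}\Big(\frac n\tau\Big)^{d+1}. \tag{17}$$

Let $(W,W')$ be a uniformly random pair of disjoint coalitions in $S_0$. By Lemma 5, $\Pr[v_W\ne v_{W'}]=1/2$. For a realization of $v$ with degree at most $d$, Filmus's theorem bounds this probability by $2z\,m(d)/n=1/4$. Therefore $\Pi v\ne0$ with probability at least $1/4$.

There are finitely many sign vectors of length $\binom nz$, and $n$ depends only on $z$. The left-hand side of (17) is thus at least a positive constant that depends only on $z$. This gives $\theta\le C_z\tau^{-(d+1)/2}$. ∎

## VI. Concluding remarks

For all thresholds and small enough $\epsilon$, the optimal rates of [1] can be attained while giving every bit differential privacy with vanishing $\delta$. For large $\epsilon$, they cannot. We located the transition exactly for $z=1$ in the cases of Theorem 2, and up to a constant factor for all other $\tau$ with $z=1$, as well as for $z=2$ with $\tau=T$.

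We have not determined $\lambda^\star$ outside the cost-free range, even for two servers. For $z\ge3$, the exponents in Theorems 1 and 3 differ, by a factor smaller than two. Our codes come from random coding, and efficient constructions remain open.

## Appendix: Proof of Theorem 4

### A. Relation between storage and randomness

Take an $(\epsilon,\delta)$-private scheme with share length $\lambda$. Since $(F,M_W)$ is a function of $\tau$ shares, its support $G$ has at most $2^{\tau\lambda}$ elements. Draw $L=2^{\tau\lambda-k+\lceil\sqrt k\rceil}$ independent encodings of each file, and let a new encoder choose among them. By Lemma 2 and (5), some outcome has all defects at most $\delta+o(1)$. By Lemma 1, $(\lambda^\star,\tau\lambda^\star-1)$ is achievable.

Conversely, take an $(\epsilon,\delta)$-private scheme with $\rho$ random bits. Encode $T!$ file blocks independently, one under each permutation of the servers, and let $\tilde M_t$ be the combined share. Then $H(\tilde M_B)$ depends only on $|B|$, is concave in $|B|$, and is at most $T!(k+\rho)$. For $B\subseteq S$ with $|S|=\tau$, it follows that
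$$H(\tilde M_B|\tilde M_{S\setminus B})\le|B|\,T!\,(k+\rho)/\tau.$$

Repeat this construction many times independently. Let each server randomly bin its sequence at $T!(k+\rho)/\tau+1$ bits per repetition. Every sum rate then exceeds the corresponding conditional entropy. By the Slepian–Wolf theorem [16] and a union bound over $S$, some choice of bins makes all decoding errors arbitrarily unlikely.

Condition (1) is preserved, since neighboring files differ in one block and binning only processes the view. Lemma 1 now gives $\lambda^\star\le(1+\rho^\star)/\tau$. The two directions prove the first two claims of the theorem.

### B. Lower bound

Obtain $Y$ from $F$ by flipping each bit independently with probability $s$. Let $\psi(u)\triangleq h(s*u)-h(u)$. This function is nonincreasing on $[0,1/2]$, since $(1-2s)h'(s*u)\le h'(u)$. Together with concavity of $h$, this gives
$$\psi(u)\le\psi(p)+\frac{h(p)}p[p-u]^+.$$
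Let $O_i=(M_W,F_{-i})$, with $\beta_i$ as in Lemma 3. Then
$$I(F;M_W|Y)\overset{(a)}\le\sum_iI(F_i;O_i|Y_i)\overset{(b)}=\sum_i\mathbb E\psi(\beta_i)\overset{(c)}\le k(\psi(p)+\delta),$$
where

- (a) holds by the chain rule and independence of the flips;
- (b) holds because $Y_i-F_i-O_i$ is a Markov chain, so each term equals $I(F_i;O_i)-I(Y_i;O_i)$;
- (c) holds by Lemma 3.

Let $|S|=\tau$ and $H_0\triangleq H(M_S|F)\le\rho$. For $W\subset S$,
$$H(M_W|Y)=I(F;M_W|Y)+H(M_W|F)\le k(\psi(p)+\delta)+H_0.$$
Recoverability gives $H(M_S|Y)=kh(s)+H_0$. By Han's inequality [17], the average of $H(M_W|Y)$ over the $z$-subsets of $S$ is at least $\frac z\tau H(M_S|Y)$. Hence,
$$(\tau-z)\rho\ge(\tau-z)H_0\ge k\big(z\,h(s)-\tau\psi(p)-\tau\delta\big).$$
This proves the lower bound in (4). It is positive for small $s>0$, because $h(s*p)-h(p)=O(s)$ while $h(s)/s\to\infty$.

### C. Upper bound

Fix $0<\gamma<1/2-p$. Draw $q=2^{\lceil(\alpha+\gamma)k\rceil}$ independent uniform codewords $v(m)\in\mathcal X$, and let
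$$\nu(x,m)=2^{-k}q^{-1}\prod_i\big(1+\theta x_iv_i(m)\big).$$
This law has defect zero. It describes a uniformly chosen codeword sent through a binary symmetric channel with mutual information $\alpha$. The codebook rate exceeds $\alpha$, so by the soft covering lemma [10], some codebook makes the $x$-marginal of $\nu$ uniform up to $o(1)$ in $\ell_1$. Drawing $m$ from $\nu(m|F)$ then gives a joint law within $o(1)$ of $\nu$.

Let $G$ be the set of pairs $(x,m)$ with $x$ within Hamming distance $(p+\gamma)k$ of $v(m)$. Then $\nu(G)\to1$ and $|G|\le q\,2^{kh(p+\gamma)}$. By Lemma 2, the choice of $m$ can be made, up to a further $o(1)$ error, with randomness rate $h(p+\gamma)-h(p)+2\gamma$.

Give $m$ to every server. Store the index of $x\,v(m)$ in the Hamming ball of radius $(p+\gamma)k$ with a perfectly private ramp scheme [5], using an arbitrary index if $(x,m)\notin G$. This takes randomness rate $\frac z{\tau-z}h(p+\gamma)$. A coalition sees only $m$ and symbols independent of $(F,m)$, so the defects and the error probability vanish. Apply Lemma 1 and let $\gamma\to0$ to obtain the upper bound in (4).

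The stated bounds on $\lambda^\star$ follow from $\tau\lambda^\star=1+\rho^\star$. ∎

## References

[1] R. A. Chou and J. Kliewer, "Secure distributed storage: Optimal trade-off between storage rate and privacy leakage," arXiv:2403.10676, 2024.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

[4] A. Shamir, "How to share a secret," *Commun. ACM*, 1979; G. R. Blakley, "Safeguarding cryptographic keys," *AFIPS*, 1979.

[5] G. R. Blakley and C. Meadows, "Security of ramp schemes," *CRYPTO*, 1984; H. Yamamoto, "Secret sharing system using $(k,L,n)$ threshold scheme," *Electron. Commun. Japan*, 1986.

[6] M. Keshvari and R. A. Chou, "Communication and privacy trade-offs in distributed storage with shared secret keys," arXiv:2610.39112, 2026.

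[7] F. P. Calmon, M. Médard, M. Varia, K. R. Duffy, M. M. Christiansen, and L. M. Zeger, "Hiding symbols and functions: New metrics and constructions for information-theoretic security," arXiv:1503.08513, 2015.

[8] V. R. Cadambe, H. Jeong, and F. P. Calmon, "Differentially private secure multiplication: Hiding information in the rubble of noise," *ISIT*, 2023.

[9] P. Cuff and L. Yu, "Differential privacy as a mutual information constraint," *ACM CCS*, 2016.

[10] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975; P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, 2013.

[11] T. Berger and Z. Zhang, "Minimum breakdown degradation in binary source encoding," *IEEE Trans. Inf. Theory*, 1983.

[12] R. Ahlswede, "The rate-distortion region for multiple descriptions without excess rate," *IEEE Trans. Inf. Theory*, 1985.

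[13] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[14] Y. Filmus, "Junta threshold for low degree Boolean functions on the slice," arXiv:2203.04760, 2022.

[15] L. Ozarow, "On a source-coding problem with two channels and three receivers," *Bell Syst. Tech. J.*, 1980.

[16] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973; T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, 1975.

[17] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, 1978.
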